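# Universally consistent estimation in functional lagged regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies when the impulse response operators of a functional lagged regression can be estimated consistently without knowledge of the underlying model. An estimator is constructed whose Hilbert–Schmidt errors, summed over all lags, tend to zero almost surely. The input is stationary, ergodic and integrable. The errors are stationary and independent of the input, and need not have any moments. Neither a spectral density nor separated eigenvalues are required. Apart from identifiability, the only further condition is that a memory coefficient tends to zero at a prescribed rate, which may be arbitrarily slow. This holds automatically for $L^1$-$m$-approximable inputs. A prescribed rate is also shown to be necessary: without it no estimator is consistent, even for Gaussian models with summable autocovariances and separated eigenvalues.

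## 1. Introduction

The subject of this paper is consistent estimation of the impulse response $b=(b_k)$ in the lagged regression

$$Y_t=a+\sum_{k\in\mathbb Z}b_k(X_{t-k})+\varepsilon_t \tag{1.1}$$

from a sample $(X_1,Y_1),\dots,(X_n,Y_n)$. Here $X_t$ and $Y_t$ take values in Hilbert spaces $H$ and $H'$, and the $b_k$ are linear operators. The finite dimensional spectral theory is presented in Brillinger (1975). Infinite lag distributions were studied by Sims (1971) and Robinson (1979), and identification in $\ell^1$ from designed inputs by Tse et al. (1993).

If $H$ is infinite dimensional, the problem is ill-posed. Much is known for models with a single operator. We refer to Hörmann and Kidziński (2015) for data driven consistency, and to Caponera and Panaretos (2022), Zhao (2026) and Mas and Roche (2026) for rates in functional autoregression. Model (1.1) has the further difficulty that every response depends on inputs outside the sample.

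The functional version of (1.1) is due to Hörmann, Kidziński and Kokoszka (2015). Their main theorem states that a spectral truncation estimator satisfies

$$\max_{h\in\mathbb Z}\|\hat b_h-b_h\|_{\mathcal S}\to0\quad\text{in probability}, \tag{1.2}$$

where $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm. They assume square integrable i.i.d. errors and an $L^4$-$m$-approximable input. The spectral density operators must be injective, with eigenvalues separated at all frequencies. The truncation level is defined through the rates of convergence of two spectral estimators, and these rates depend on the unknown model. Pham and Panaretos (2018) obtained mean square rates for a Tikhonov estimator under cumulant conditions and polynomial spectral decay. Rubín and Panaretos (2020) treated sparsely observed regressors. All three papers require second moments, summable autocovariances and i.i.d. errors.

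Our objective is to find out what consistency really requires. We construct an estimator for which

$$\sum_{h\in\mathbb Z}\|\hat b_h-b_h\|_{\mathcal S}\to0\quad\text{almost surely}. \tag{1.3}$$

One fixed version of it, which involves no unknown quantity, achieves (1.3) for every summable filter, every $L^1$-$m$-approximable input that identifies the filter, and every stationary error sequence independent of the input. This covers all the models for which (1.2) was proven. If the errors are i.i.d. and the filter has a polynomial tail, the same estimator works for every integrable ergodic input that identifies the filter. Both statements are special cases of Theorem 4.1, which asks only that one memory coefficient decay at a rate fixed in advance. Theorem 4.2 shows that the existence of such a rate is necessary as well as sufficient. To our knowledge, neither result has appeared before. We obtain no rates of convergence, so these results complement the rates of Pham and Panaretos (2018).

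Several known ideas enter the construction. Estimation by minimum distance from independence goes back to Manski (1983), see also Brown and Wegkamp (2002). Our dependence coefficient is of the type introduced by Doukhan and Louhichi (1999). The compactness argument is that of variational regularization, Engl et al. (1996), and the final shrinkage step follows Donoho (1995). The necessity result is in the spirit of Bakushinskii (1984), and its proof uses a diagonal scheme of the kind found in Nobel (1999). The new ingredients are a criterion which tests many truncations of a candidate filter simultaneously, and a Gaussian input for which small remote coefficients imitate a large coefficient at lag zero.

Section 2 states the assumptions, Section 3 defines the estimator, and Section 4 contains the two theorems. They are proven in Section 5. The Appendix shows that the spectral estimator of Hörmann et al. (2015), with an explicit eigenvalue threshold, is also consistent without gap conditions or unknown rates.

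## 2. Model specification

Let $H$ and $H'$ be real separable Hilbert spaces with fixed orthonormal bases $(e_i)$ and $(e_j')$. We write $\|\cdot\|_{\mathcal L}$ for the operator norm, $x\otimes y=\langle\cdot,y\rangle x$, and $\mathrm i=\sqrt{-1}$. Let $\mathcal B$ be the separable Banach space of sequences $c=(c_k)_{k\in\mathbb Z}$ of operators from $H$ to $H'$ with

$$\|c\|_1=\sum_k\|c_k\|_{\mathcal S}<\infty .$$

The *coordinates* of $c$ are the numbers $c_h^{ij}=\langle c_h(e_i),e'_j\rangle$. Similarly, $\ell^1(H)$ is the space of sequences $v=(v_k)_{k\in\mathbb Z}$ in $H$ with $\|v\|_1=\sum_k\|v_k\|<\infty$.

Since the errors will not be centered, they absorb the intercept, and the model becomes

$$Y_t=\sum_{k\in\mathbb Z}b_k(X_{t-k})+\varepsilon_t. \tag{2.1}$$

**Assumption 2.1.** Model (2.1) holds with $b\in\mathcal B$. The sequence $(X_t)$ is strictly stationary and ergodic, and $E\|X_0\|<\infty$. The sequence $(\varepsilon_t)$ is strictly stationary and independent of $(X_t)$.

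The series in (2.1) then converges absolutely with probability one.

**Assumption 2.2.** If $v\in\ell^1(H)$ and $\sum_k\langle v_k,X_{-k}\rangle$ is almost surely constant, then $v=0$.

This assumption is necessary for identifiability. Indeed, if the sum equals a constant $\kappa$ for some $v\neq0$, then the filter $(b_k+e_1'\otimes v_k)$ and the errors $\varepsilon_t-\kappa e'_1$ generate the same data.

For complex random variables we put $\operatorname{Cov}(U,V)=E[UV]-EU\,EV$, without conjugation.

**Definition 2.1.** For a strictly stationary sequence $(Z_t)$ in a real Hilbert space and $m\ge1$, let

$$\chi_Z(m)=\sup_v\frac{1}{1+\|v\|_1}\left|\operatorname{Cov}\Big(e^{\mathrm i\sum_{k\le0}\langle v_k,Z_k\rangle},\,e^{\mathrm i\sum_{k\ge m}\langle v_k,Z_k\rangle}\Big)\right|,$$

where the supremum is taken over finitely supported sequences $v$.

The sequence $\chi_Z$ is nonincreasing and bounded by one. It vanishes if the $Z_t$ are independent. To compare it with the usual conditions, set $\nu_p(X)=(E\|X\|^p)^{1/p}$ and consider Bernoulli shifts

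$$X_t=f(\zeta_t,\zeta_{t-1},\dots),\qquad \zeta_t\ \text{i.i.d.} \tag{2.2}$$

Such sequences are ergodic. Let $X_0^{(m)}$ be obtained from $X_0$ by replacing $\zeta_{-m},\zeta_{-m-1},\dots$ with independent copies. Following Hörmann and Kokoszka (2010), we call $(X_t)$ *$L^p$-$m$-approximable* if $\nu_p(X_0)<\infty$ and $\sum_m\nu_p(X_0-X_0^{(m)})<\infty$.

If $E\|X_0\|^2<\infty$ and the autocovariances $C_h=E[(X_h-EX_0)\otimes(X_0-EX_0)]$ satisfy

$$\sum_h\|C_h\|_{\mathcal S}<\infty, \tag{2.3}$$

then the spectral density operator is $\mathcal F_\theta=(2\pi)^{-1}\sum_hC_he^{-\mathrm ih\theta}$. It is a nonnegative operator on the complexification of $H$.

**Lemma 2.1.** *(i) If (2.2) holds and $E\|X_0\|<\infty$, then $\chi_X(m)\le2\nu_1(X_0-X_0^{(m)})$. If $(X_t)$ is $L^1$-$m$-approximable, then $\chi_X(m)=O(1/m)$.*

*(ii) If $\alpha_Z$ denotes the strong mixing coefficient, then $\chi_Z(m)\le16\alpha_Z(m)$.*

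*(iii) If $E\|X_0\|^2<\infty$, (2.3) holds, and $\ker\mathcal F_\theta=\{0\}$ for a dense set of $\theta$, then Assumption 2.2 holds.*

Finally, let $\tau_b(m)=\sum_{|k|>m}\|b_k\|_{\mathcal S}$ and define the *memory coefficient* of the model by

$$\mu(m)=\min\big\{\chi_X(m),\ \tau_b(m)+\chi_\varepsilon(m)\big\}. \tag{2.4}$$

It is small if the input has little memory, whatever the filter and the errors are. It is also small if the filter and the errors have little memory, whatever the input is. In particular, $\mu(m)\to0$ in every model with i.i.d. errors.

## 3. Estimation of the impulse response operators

The residuals of the true filter are independent of the input. We measure departures from independence by empirical characteristic functions. For $v\in\ell^1(H)$ put

$$\mathcal E_t(v)=\exp\Big(\mathrm i\sum_k\langle v_k,X_{t-k}\rangle\Big).$$

Let $\mathcal U$ be the set of vectors $e'_j/s$ with $s\in\mathbb N$. Let $\mathcal V$ be the set of $v$ whose coordinates $\langle v_k,e_i\rangle$ are rational, with only finitely many different from zero. Fix a list $(u_l,v^{(l)})$, $l\ge1$, of all elements of $\mathcal U\times\mathcal V$ such that

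$$\|v^{(l)}\|_1\le l,\qquad v_k^{(l)}=0\ \text{ for }|k|>l .$$

This can be arranged by repeating the pair $(e_1',0)$ as often as needed.

For an integer $m\ge2$ we write $K=m^3$. For $c\in\mathcal B$ and $l\le m$ define

$$F_{l,t}(c)=\exp\Big(\mathrm i\Big\langle u_l,\ Y_t-\sum_{|k|\le K}c_k(X_{t-k})\Big\rangle\Big),\qquad G_{l,t}=\mathcal E_t(v^{(l)}).$$

The dependence of $F_{l,t}$ on $m$ is suppressed. For $n\ge3K$ let $A_{n,m}(W)=(n-2K)^{-1}\sum_{t=K+1}^{n-K}W_t$, and set

$$D_{n,m}(c)=\sum_{l=1}^m2^{-l}\Big|A_{n,m}\big(F_l(c)G_l\big)-A_{n,m}\big(F_l(c)\big)A_{n,m}(G_l)\Big|. \tag{3.1}$$

Only observations with indices in $\{1,\dots,n\}$ enter (3.1).

Next, fix an infinite set $\mathbb M\subset\{2,3,\dots\}$ with $\sum_{m\in\mathbb M}m^{-1/4}<\infty$. The standard choice is $\mathbb M=\{2,4,8,\dots\}$. Our criterion and its set of near minimizers are

$$Q_n(c)=\|c\|_1+\sum_{m\in\mathbb M,\ 3m^3\le n}D_{n,m}(c),\qquad \mathcal C_n=\Big\{c\in\mathcal B:\ Q_n(c)<\inf_{\mathcal B}Q_n+1\Big\}. \tag{3.2}$$

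The short truncations stay in the sum as $n$ grows. Their purpose is to prevent a candidate from explaining the data through ever more remote lags.

Let $I_{n,h}^{ij}$ be the smallest closed interval containing $\{c_h^{ij}:c\in\mathcal C_n\}$. The estimator $\hat b$ is defined by its coordinates:

$$\hat b_h^{ij}=\text{the point of }I_{n,h}^{ij}\text{ closest to zero}. \tag{3.3}$$

To see that this is a proper definition, let $\mathcal B_0$ be the countable dense set of filters with finitely many nonzero coordinates, all rational. Since $Q_n$ is continuous, $\mathcal C_n$ is open and nonempty. The infimum in (3.2) and the endpoints of the intervals can thus be computed over $\mathcal B_0$, so they are measurable. As $\mathcal C_n$ contains an element of $\mathcal B_0$, only finitely many coordinates of $\hat b$ are nonzero.

## 4. Consistency of the estimators

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and*

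$$\sum_{m\in\mathbb M}\mu(m)^{1/4}<\infty. \tag{4.1}$$

*Then, with probability one,*

$$\sum_{h\in\mathbb Z}\|\hat b_h-b_h\|_{\mathcal S}\to0 .$$

*Moreover, with probability one there is an $n_0$ such that for all $n\geq n_0$ and all $h,i,j$, the number $\hat b_h^{ij}$ lies between $0$ and $b_h^{ij}$.*

Condition (4.1) accommodates any prescribed rate. Given a positive null sequence $(r_m)$, choose $\mathbb M=\{m_1<m_2<\cdots\}$ with

$$m_j\ge2^j,\qquad r_{m_j}\le16^{-j}. \tag{4.2}$$

Then (4.1) holds whenever $\mu(m)=O(r_m)$. The standard choice of $\mathbb M$ covers all polynomial rates at once, so Lemma 2.1 gives the following corollary.

**Corollary 4.1.** *Let $\mathbb M=\{2,4,8,\dots\}$ and suppose Assumptions 2.1 and 2.2 hold. The conclusions of Theorem 4.1 are valid in each of the following cases.*

*(i) The input is $L^1$-$m$-approximable, or $\alpha_X(m)=O(m^{-\delta})$ for some $\delta>0$.*

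*(ii) The errors are i.i.d. and $\sum_k|k|^\delta\|b_k\|_{\mathcal S}<\infty$ for some $\delta>0$.*

By Lemma 2.1(iii), case (i) contains every model admitted in the theorem of Hörmann et al. (2015).

The conclusion is also stronger than (1.2) in several respects. It implies almost sure uniform convergence of the estimated frequency response $\sum_h\hat b_he^{-\mathrm ih\theta}$. By the last statement of Theorem 4.1 and dominated convergence,

$$\sum_h\Big(\sum_{i,j}w_h^{ij}\,|\hat b_h^{ij}-b_h^{ij}|^2\Big)^{1/2}\to0\quad\text{a.s.}$$

for all nonnegative weights for which the corresponding norm of $b$ is finite. The weights need not be known. Furthermore, $\{h:\hat b_h\ne0\}$ is eventually contained in $\{h:b_h\neq0\}$, and the two sets eventually coincide if the second one is finite.

We now ask whether the prescribed rate can be dispensed with. Let $\mathcal R$ be a nonempty family of positive nonincreasing null sequences. Denote by $\mathcal M(\mathcal R)$ the class of models satisfying Assumptions 2.1 and 2.2 with $\mu(m)=O(\rho_m)$ for some $\rho\in\mathcal R$. Denote by $\mathcal G(\mathcal R)$ the subclass in which:

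- the errors are i.i.d. centered Gaussian, and the input is centered Gaussian and satisfies (2.2) and (2.3);
- every $\mathcal F_\theta$ is injective, and its eigenvalues are simple and do not depend on $\theta$;
- $\chi_X(m)+\tau_b(m)=O(\rho_m)$ for some $\rho\in\mathcal R$.

**Theorem 4.2.** *Let $\dim H=\infty$ and $H'=\mathbb R$. The following statements are equivalent.*

*(a) There is a positive null sequence $(r_m)$ such that $\rho_m=O(r_m)$ for every $\rho\in\mathcal R$.*

*(b) Some estimator satisfies (1.3) in every model of $\mathcal M(\mathcal R)$.*

*(c) Some estimator $\tilde b_0$ satisfies $\|\tilde b_0-b_0\|_{\mathcal S}\to0$ in probability in every model of $\mathcal G(\mathcal R)$.*

The family of all positive nonincreasing null sequences violates (a), as is seen by taking $\rho_m=\sup_{k\ge m}r_k^{1/2}$. Thus, if $L^4$-$m$-approximability is removed from the model assumptions of Hörmann et al. (2015) and all the others are kept, no single estimator is consistent, even for Gaussian data.

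The criterion $Q_n$ is not convex, and we make no claim about the computational cost or the finite sample behavior of $\hat b$. An easily computed estimator, with a weaker guarantee, is treated in Appendix A.

## 5. Proofs

We use Birkhoff's theorem and the maximal ergodic inequality, see Krengel (1985). For an integrable stationary sequence $(V_t)$, the former states that $N^{-1}\sum_{t=1}^NV_t$ converges almost surely to the conditional expectation of $V_1$ given the invariant $\sigma$-field. If $V_t\ge0$, the latter states that $P(\sup_NN^{-1}\sum_{t=1}^NV_t>x)\le EV_1/x$. We also use the bound

$$E|\mathcal E_t(v)-\mathcal E_t(v')|\le\|v-v'\|_1E\|X_0\|. \tag{5.1}$$

### 5.1. Auxiliary lemmas

*Proof of Lemma 2.1.* (i) Let $\tilde X_k=E[X_k\mid\zeta_k,\dots,\zeta_{k-m+1}]$. Since $\tilde X_0=E[X_0^{(m)}\mid(\zeta_t)_{t\in\mathbb Z}]$, Jensen's inequality gives

$$\nu_p(X_k-\tilde X_k)\le\nu_p(X_0-X_0^{(m)}),\qquad p\ge1. \tag{5.2}$$

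Let $U,V$ be the two exponentials in Definition 2.1, and let $\tilde V$ be $V$ with $\tilde X_k$ in place of $X_k$. Then $\tilde V$ is a function of $\zeta_1,\zeta_2,\dots$, so it is independent of $U$. Hence

$$|\operatorname{Cov}(U,V)|\le2E|V-\tilde V|\le2\|v\|_1\nu_1(X_0-X_0^{(m)}).$$

The second claim follows from $m\chi_X(m)\le\sum_{k=1}^m\chi_X(k)$.

(ii) For real variables bounded by one, the covariance is at most four times the strong mixing coefficient in absolute value (Ibragimov and Linnik, 1971, Theorem 17.2.1). Apply this to real and imaginary parts.

(iii) With $V_\theta=\sum_kv_ke^{\mathrm ik\theta}$, the variance of $\sum_k\langle v_k,X_{-k}\rangle$ equals $\int_{-\pi}^\pi\langle\mathcal F_\theta V_\theta,V_\theta\rangle d\theta$. The integrand is continuous and nonnegative. If the variance is zero, then $V_\theta\in\ker\mathcal F_\theta$ for all $\theta$. The continuous function $V$ therefore vanishes on a dense set, and $v=0$. □

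We call $\exp(\mathrm i\sum_{s\in I}\langle v_s,X_s\rangle)$, where $v\in\ell^1(H)$, a *character* supported in $I$. Its *weight* is $\sum_{s\in I}\|v_s\|$.

**Lemma 5.1.** *Let $U_1,\dots,U_p$ be characters of total weight at most $w$, supported in sets $I_1,\dots,I_p$ with $\min I_{i+1}-\max I_i\ge m$. Under Assumption 2.1,*

$$\Big|E\prod_{i=1}^pU_i-\prod_{i=1}^pEU_i\Big|\le(p-1)(1+w)\chi_X(m).$$

**Proof.** For $p=2$ and finite supports this is Definition 2.1 together with stationarity. By (5.1) it extends to infinite supports. For general $p$, split off one factor at a time. □

**Lemma 5.2.** *Let $(W_t)$ be a stationary sequence in a finite dimensional normed space, with $|W_t|\le\kappa$. For integers $1\le L\le K$ and $x>0$,*

$$P\Big(\sup_{N\ge K}\Big|\frac1N\sum_{t=1}^NW_t\Big|>x+\frac{\kappa L}{K}\Big)\le\frac1x\,E\Big|\frac1L\sum_{t=1}^LW_t\Big|.$$

**Proof.** Put $V_t=L^{-1}\sum_{s=0}^{L-1}W_{t+s}$. Then $|\sum_{t=1}^N(V_t-W_t)|\le L^{-1}\sum_{s=0}^{L-1}2s\kappa\le\kappa L$. Apply the maximal ergodic inequality to $(|V_t|)$. □

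### 5.2. Proof of Theorem 4.1

Throughout this subsection the assumptions of Theorem 4.1 are in force. The first lemma controls the criterion at the true filter, uniformly in the sample size.

**Lemma 5.3.** *The variables $S_m=\sup_{n\ge3m^3}D_{n,m}(b)$ satisfy $\sum_{m\in\mathbb M}S_m<\infty$ almost surely.*

**Proof.** Fix $m\ge2$ and put $K=m^3$, $L=m^2$. For $l\le m$ we have

$$F_{l,t}:=F_{l,t}(b)=f_{l,t}\,e^{\mathrm i\langle u_l,R_t\rangle},\qquad f_{l,t}=e^{\mathrm i\langle u_l,\varepsilon_t\rangle},\qquad R_t=\sum_{|k|>K}b_k(X_{t-k}).$$

We distinguish two cases, according to which term attains the minimum in (2.4).

*Case 1: $\mu(m)=\chi_X(m)$.* Let $\gamma_l=EG_{l,0}$ and set

$$W_{l,t}=F_{l,t}(G_{l,t}-\gamma_l),\qquad W'_{l,t}=G_{l,t}-\gamma_l .$$

Take $1\le s<t\le L$ with $t-s\ge3m$. Since $K-L\ge2m$, we can write $e^{\mathrm i\langle u_l,R_t-R_s\rangle}=U^-U^+$, where $U^-$ and $U^+$ are characters supported in $(-\infty,-2m]$ and $[L+2m,\infty)$. Their total weight is at most $2\|b\|_1$, because $\|u_l\|\le1$. The characters $\overline G_{l,s}$ and $G_{l,t}$ have weight at most $l$ each, and are supported in $[s-m,s+m]$ and $[t-m,t+m]$. These four supports are separated by gaps of at least $m$.

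By the independence of errors and input,

$$|EW_{l,t}\overline W_{l,s}|\le\big|E\big[U^-(\overline G_{l,s}-\overline\gamma_l)(G_{l,t}-\gamma_l)U^+\big]\big| .$$

Expand the product into four terms. By Lemma 5.1, the expectation of each differs from $\pm|\gamma_l|^2EU^-EU^+$ by at most $3(1+2\|b\|_1+2l)\chi_X(m)$, and the four signs cancel.

There are at most $6mL$ pairs with $|t-s|<3m$, and each contributes at most $4$. Therefore

$$E\Big|\frac1L\sum_{t=1}^LW_{l,t}\Big|^2\le\frac{24}m+12(1+2\|b\|_1+2l)\,\mu(m). \tag{5.3}$$

The same bound holds for $W'_{l,t}$, by taking $U^\pm=1$.

*Case 2: $\mu(m)=\tau_b(m)+\chi_\varepsilon(m)$.* Let $\phi_l=Ef_{l,0}$ and set

$$W_{l,t}=(F_{l,t}-\phi_l)G_{l,t},\qquad W'_{l,t}=F_{l,t}-\phi_l .$$

We have $E|F_{l,t}-f_{l,t}|\le\tau_b(m)E\|X_0\|$. By independence and Definition 2.1,

$$E\Big|\frac1L\sum_{t=1}^L(f_{l,t}-\phi_l)G_{l,t}\Big|^2\le\frac1{L^2}\sum_{s,t=1}^L|\operatorname{Cov}(f_{l,t},\overline f_{l,s})|\le\frac2m+3\chi_\varepsilon(m).$$

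Hence

$$E\Big|\frac1L\sum_{t=1}^LW_{l,t}\Big|\le\mu(m)E\|X_0\|+\Big(\frac2m+3\mu(m)\Big)^{1/2}. \tag{5.4}$$

The same bound holds for $W'_{l,t}$, by replacing $G_{l,t}$ with $1$.

In either case, consider the stationary vectors $W_t=(W_{l,t},W'_{l,t})_{l\le m}$ with the norm

$$|W_t|=\sum_{l\le m}2^{-l}(|W_{l,t}|+|W'_{l,t}|)\le4 .$$

An empirical covariance is unchanged when a constant is subtracted from one argument, and $|F_{l,t}|=|G_{l,t}|=1$. It follows that $D_{n,m}(b)\le|A_{n,m}(W)|$.

Put $\eta_m=(\mu(m)+1/m)^{1/4}$. Since $\mu(m)\le1$, relations (5.3) and (5.4) give $E|L^{-1}\sum_{t=1}^LW_t|\le C\eta_m^2$, with $C$ independent of $m$. The averages $A_{n,m}$ start at the fixed index $K+1$ and have at least $K$ terms. Lemma 5.2 thus yields

$$P(S_m>\eta_m+4/m)\le C\eta_m .$$

By (4.1) and the choice of $\mathbb M$, both $\eta_m$ and $1/m$ are summable over $\mathbb M$. The Borel–Cantelli lemma completes the proof. □

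The second lemma identifies the limit of each term of the criterion. For $c\in\mathcal B$ and $u\in H'$, write $c^*u=(c_k^*(u))_k\in\ell^1(H)$. Let $c^{[K]}$ be the filter $c$ with all terms of lag $|k|>K$ set to zero. Define

$$\Gamma(v,v')=\operatorname{Cov}(\mathcal E_0(v),\mathcal E_0(v')),\qquad\Phi(u)=E\big[e^{\mathrm i\langle u,\varepsilon_0\rangle}\mid\mathcal I\big],$$

where $\mathcal I$ is the invariant $\sigma$-field of $(X_t,\varepsilon_t)$. The function $\Gamma$ is deterministic, and continuous on $\ell^1(H)\times\ell^1(H)$ by (5.1). With $K=m^3$, put

$$D_m(c)=\sum_{l=1}^m2^{-l}\,\big|\Phi(u_l)\,\Gamma\big((b-c^{[K]})^*u_l,\,v^{(l)}\big)\big| .$$

**Lemma 5.4.** *The following statements hold on an event of probability one.*

*(i) For every $j$, $\Phi(e_j'/s)\to1$ as $s\to\infty$.*

*(ii) If $n_p\to\infty$ and $(c^{(p)})$ is a bounded sequence in $\mathcal B$ converging coordinatewise to $c$, then $D_{n_p,m}(c^{(p)})\to D_m(c)$ for every $m$.*

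**Proof.** Part (i) is conditional dominated convergence.

For (ii), fix $u\in\mathcal U$ and $v\in\ell^1(H)$, and put $f_t=e^{\mathrm i\langle u,\varepsilon_t\rangle}$ and $U_t=\mathcal E_t(v)$. We first show that

$$\frac1N\sum_{t=1}^Nf_tU_t\to\Phi(u)\,EU_0\quad\text{a.s.} \tag{5.5}$$

The limit exists by Birkhoff's theorem, so it suffices to identify it in probability. By (4.1) and monotonicity, either $\chi_X(m)\to0$ or $\chi_\varepsilon(m)\to0$.

In the first case $\operatorname{Cov}(U_h,\overline U_0)\to0$ as $|h|\to\infty$. This is clear for finitely supported $v$ and follows in general from (5.1). By independence,

$$E\Big|\frac1N\sum_{t=1}^Nf_t(U_t-EU_0)\Big|^2\le\frac1{N^2}\sum_{s,t=1}^N|\operatorname{Cov}(U_t,\overline U_s)|\to0.$$

Since $N^{-1}\sum_tf_t\to\Phi(u)$, we obtain (5.5).

In the second case the symmetric argument gives $N^{-1}\sum_t(f_t-Ef_0)U_t\to0$ in $L^2$. Taking $v=0$ shows that $\Phi(u)=Ef_0$. Now (5.5) follows from the ergodicity of the input.

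Next, observe that $F_{l,t}(c)=e^{\mathrm i\langle u_l,\varepsilon_t\rangle}\mathcal E_t((b-c^{[K]})^*u_l)$. By (5.5) and ergodicity, with probability one,

$$D_{n,m}(c')\to D_m(c')\quad\text{for all }m\text{ and all }c'\in\mathcal B_0. \tag{5.6}$$

Let $\pi_d$ be the projection onto the span of the first $d$ basis vectors of $H$. We intersect the event (5.6) with the event on which the time averages of $\|X_t\|$ and of $\|X_t-\pi_dX_t\|$, for all $d$, converge to their expectations. The rest of the argument is deterministic.

By Fatou's lemma, $c\in\mathcal B$. Take $c'\in\mathcal B_0$ and put $\Lambda=\sup_p\|c^{(p)}-c'\|_1$. Then

$$|D_{n,m}(c^{(p)})-D_{n,m}(c')|\le2\max_{l\le m}A_{n,m}\big(|F_l(c^{(p)})-F_l(c')|\big)$$

and

$$|F_{l,t}(c^{(p)})-F_{l,t}(c')|\le\sum_{|k|\le K}\Big\{\big\|\pi_d(c_k^{(p)}-c_k')^*(u_l)\big\|\,\|X_{t-k}\|+\Lambda\|X_{t-k}-\pi_dX_{t-k}\|\Big\}.$$

Because $u_l$ is a multiple of a basis vector, the first norm on the right involves only finitely many coordinates. As $p\to\infty$, it converges to a limit not exceeding $\|c_k-c_k'\|_{\mathcal S}$. Letting $p\to\infty$ and then $d\to\infty$, and using (5.6), we get

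$$\limsup_p|D_{n_p,m}(c^{(p)})-D_m(c')|\le2\|c-c'\|_1E\|X_0\|.$$

Since $D_m$ is continuous, (ii) follows by letting $c'\to c$ in $\mathcal B$. □

*Proof of Theorem 4.1.* Fix an outcome for which the conclusions of Lemmas 5.3 and 5.4 hold, and define

$$Q(c)=\|c\|_1+\sum_{m\in\mathbb M}D_m(c)\in[0,\infty].$$

By these lemmas and dominated convergence for series,

$$Q_n(b)\to Q(b)<\infty. \tag{5.7}$$

*Step 1: if $Q(c)<\infty$, then $c=b$.* In this case $D_m(c)\to0$ along $\mathbb M$. The continuity of $\Gamma$ then gives

$$\Phi(u)\,\Gamma\big((b-c)^*u,\,v'\big)=0\quad\text{for all }(u,v')\in\mathcal U\times\mathcal V.$$

Fix $j$ and put $v=(b-c)^*e'_j$. By Lemma 5.4(i), for all large $s$ we have $\Gamma(v/s,v')=0$ for every $v'\in\mathcal V$. By density, this holds also for $v'=-v/s$.

Regarding $v$ as a fixed sequence, let $Z$ and $Z'$ be independent variables with the law of $\sum_k\langle v_k,X_{-k}\rangle$. Then

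$$0=\Gamma(v/s,-v/s)=1-Ee^{\mathrm i(Z-Z')/s}.$$

Thus $Z-Z'\in2\pi s\mathbb Z$ almost surely for all large $s$. This forces $Z=Z'$, so $Z$ is constant, and Assumption 2.2 gives $v=0$. As $j$ was arbitrary, $c=b$.

*Step 2: if $n_p\to\infty$ and $Q_{n_p}(c^{(p)})$ is bounded, then $c^{(p)}\to b$ coordinatewise and $\liminf_pQ_{n_p}(c^{(p)})\ge Q(b)$.* The sequence $(c^{(p)})$ is bounded in $\mathcal B$. Every subsequence therefore has a further subsequence converging coordinatewise to some $c$. Along it, Fatou's lemma and Lemma 5.4(ii) give

$$Q(c)\le\liminf_pQ_{n_p}(c^{(p)})<\infty.$$

By Step 1, $c=b$. Since the initial subsequence was arbitrary, both claims follow.

*Step 3: conclusion.* Apply Step 2 to filters which minimize $Q_n$ up to $1/n$. Together with (5.7), this gives $\inf_{\mathcal B}Q_n\to Q(b)$. Consequently, $b\in\mathcal C_n$ for all $n$ beyond some $n_0$. For such $n$ we have $b_h^{ij}\in I_{n,h}^{ij}$ for all $h,i,j$. By (3.3), $\hat b_h^{ij}$ then lies between $0$ and $b_h^{ij}$. This proves the last statement of the theorem, and shows that

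$$|\hat b_h^{ij}-b_h^{ij}|\le|b_h^{ij}|,\qquad n\ge n_0. \tag{5.8}$$

Step 2 also applies to every sequence $c^{(n)}\in\mathcal C_n$. Hence each interval $I_{n,h}^{ij}$ shrinks to the point $b_h^{ij}$, and $\hat b_h^{ij}\to b_h^{ij}$. By (5.8) and dominated convergence in $(i,j)$, we get $\|\hat b_h-b_h\|_{\mathcal S}\to0$ for each $h$. Since $\|\hat b_h-b_h\|_{\mathcal S}\le\|b_h\|_{\mathcal S}$ for $n\ge n_0$, dominated convergence in $h$ completes the proof. □

### 5.3. Proof of Theorem 4.2

The implication (a) ⇒ (b) follows from Theorem 4.1 and (4.2), and (b) ⇒ (c) is obvious. Suppose that (c) holds and (a) fails. We shall derive a contradiction. Linear functionals on $H$ are identified with elements of $H$.

*Step 1: a family of models.* Put $a_i=4^{1-2i}$, and let $\xi_{t,i},\xi'_{t,i}$ ($t\in\mathbb Z$, $i\ge1$) be independent standard normal variables. Given positive integers $n_1<n_2<\cdots$ and a set $J\subset\mathbb N$, define

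$$X_t^J=\sum_{i\ge1}\big(a_iZ_{t,i}\,e_{2i-1}+a_i^2\xi'_{t,i}\,e_{2i}\big),\qquad Z_{t,i}=\begin{cases}\xi_{t,i}+\xi'_{t-n_i,i},&i\in J,\\ \sqrt2\,\xi_{t,i},&i\notin J.\end{cases}$$

This Gaussian sequence has the form (2.2). It satisfies (2.3), since $\sum_{h\ne0}\|C_h\|_{\mathcal S}\le2\sum_ia_i^3$.

The operator $2\pi\mathcal F_\theta$ is block diagonal. Its $i$th $2\times2$ block has diagonal entries $2a_i^2$ and $a_i^4$, and its off-diagonal entries have modulus $a_i^3$ or $0$. The eigenvalues of the block therefore do not depend on $\theta$, and lie in $[2a_i^2,3a_i^2]$ and $[a_i^4/3,a_i^4]$. The numbers $a_i^2$ and $a_i^4$, $i\geq1$, are pairwise distinct powers of $16$, so all these intervals are disjoint. Thus all eigenvalues are positive and simple. By Lemma 2.1(iii), Assumption 2.2 holds.

Let $\mathsf P_J$ be the model with input $X^J$, i.i.d. $N(0,1)$ errors, and

$$b_{-n_i}=a_ie_{2i-1}\quad(i\in J),\qquad b_k=0\ \text{ otherwise}.$$

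In particular, $b_0=0$. By Lemma 2.1(i),

$$\chi_X(m)+\tau_b(m)\le4\sum_{i\in J:\ n_i\ge m}a_i. \tag{5.9}$$

For $J\subset\{1,\dots,j-1\}$, let $\mathsf P_{J,j}$ be obtained from $\mathsf P_J$ by changing $b_0$ to $e_{2j}$ and the error variance to $1+a_j^4$. This model involves only $n_1,\dots,n_{j-1}$. It belongs to $\mathcal G(\mathcal R)$, because $\chi_X(m)$ and $\tau_b(m)$ vanish for large $m$.

*Step 2: choice of the lags.* Write $\tilde b_{0,n}$ for the estimator in (c) at sample size $n$. At stage $j$ there are only finitely many models $\mathsf P_{J,j}$. We can therefore choose $n_j>n_{j-1}$ inductively so that

$$\mathsf P_{J,j}\big(\|\tilde b_{0,n_j}\|>1/2\big)\ge1-1/j\quad\text{for all }J\subset\{1,\dots,j-1\}. \tag{5.10}$$

Define $r_m=a_j$ for $n_j\le m<n_{j+1}$, and $r_m=1$ for $m<n_1$. Since (a) fails, some $\rho\in\mathcal R$ is not $O(r_m)$. As $\rho$ is nonincreasing, $\rho_{n_j}\ge a_j$ for infinitely many $j$. From these indices select an infinite set $J$ so sparse that

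$$n_j\sum_{i\in J,\ i>j}a_i^4\le j^{-2}\quad\text{for all }j\in J. \tag{5.11}$$

If $j$ is the smallest element of $J$ with $n_j\ge m$, the right side of (5.9) is at most $8a_j\le8\rho_{n_j}\le8\rho_m$. Hence $\mathsf P_J\in\mathcal G(\mathcal R)$.

*Step 3: a remote coefficient imitates $b_0$.* Fix $j\in J$, and put $n=n_j$ and $J_j=J\cap\{1,\dots,j-1\}$. Under $\mathsf P_J$,

$$b_{-n_j}(X_{t+n_j})=a_j^2\xi_{t+n_j,j}+\langle X_t,e_{2j}\rangle .$$

With $\Delta_t=\sum_{i\in J,\,i>j}a_i^2Z_{t+n_i,i}$, we therefore have

$$Y_t-\Delta_t=\sum_{i\in J_j}b_{-n_i}(X_{t+n_i})+\langle X_t,e_{2j}\rangle+\big(\varepsilon_t+a_j^2\xi_{t+n_j,j}\big).$$

Let $i\in J$ with $i\ge j$. Since $n\le n_i$, the $4n$ variables

$$\xi_{t,i},\quad\xi'_{t-n_i,i},\quad\xi'_{t,i},\quad\xi_{t+n_i,i},\qquad1\le t\le n,$$

are distinct, and hence independent. On the time interval $[1,n]$, the $i$th block of $X^J$ thus has the same law as if $i$ were not in $J$. Moreover, the variables $\xi_{t+n_j,j}$, $1\le t\le n$, are independent of the observed inputs, of the errors, and of all other blocks. The blocks with $i<j$ or $i\notin J$ are the same in $X^J$ and $X^{J_j}$. It follows that $(X_t,Y_t-\Delta_t)_{1\le t\le n}$ has exactly the law of a sample from $\mathsf P_{J_j,j}$.

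Conditionally on all the $\xi$'s and $\xi'$'s, the vectors $(Y_t)_{1\le t\le n}$ and $(Y_t-\Delta_t)_{1\le t\le n}$ are Gaussian with identity covariance. Their total variation distance is at most $\frac12(\sum_{t=1}^n\Delta_t^2)^{1/2}$. By (5.11), $E\sum_{t=1}^n\Delta_t^2\le2j^{-2}$. The laws of the sample under $\mathsf P_J$ and $\mathsf P_{J_j,j}$ are therefore within $1/j$ in total variation. Now (5.10) gives

$$\mathsf P_J\big(\|\tilde b_{0,n_j}\|>1/2\big)\ge1-2/j,\qquad j\in J.$$

Since $b_0=0$ under $\mathsf P_J$, this contradicts (c). □

## A. Appendix

We consider the eigenvalue thresholding rule which Hörmann et al. (2015) proposed and examined by simulation. Let $\widehat C_h^{YX}=n^{-1}\sum_tY_{t+h}\otimes X_t$, where the sum runs over $t$ with $1\le t,t+h\le n$. For $1\le q<n$ put

$$\widehat{\mathcal F}_\theta^{YX}=\frac1{2\pi}\sum_{|h|\le q}\Big(1-\frac{|h|}{q+1}\Big)\widehat C_h^{YX}e^{-\mathrm ih\theta}.$$

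Define $\widehat{\mathcal F}_\theta$ in the same way, with $X$ in place of $Y$. This operator is nonnegative, being a Fejér average of periodograms. With $g_n(x)=x^{-1}I\{x>\epsilon_n\}$, the estimator is

$$\widehat B_\theta=\widehat{\mathcal F}^{YX}_\theta g_n(\widehat{\mathcal F}_\theta),\qquad\hat b_h^{\rm ET}=\frac1{2\pi}\int_{-\pi}^\pi\widehat B_\theta e^{\mathrm ih\theta}d\theta .$$

**Proposition A.1.** *Suppose Assumption 2.1 holds, the input is centered and $L^4$-$m$-approximable, and $\ker\mathcal F_\theta=\{0\}$ for almost all $\theta$. Suppose the errors are i.i.d., centered and square integrable. If $\epsilon_n\to0$ and $\gamma_n:=(1/q+q/n)^{1/2}=o(\epsilon_n)$, then*

$$E\sum_h\|\hat b^{\rm ET}_h-b_h\|_{\mathcal S}^2\to0 .$$

For example, $q=\lfloor n^{1/2}\rfloor$ and $\epsilon_n=n^{-1/5}$ work for all such models. The smaller threshold $n^{-1/2}$ used in the simulations of Hörmann et al. (2015) is not covered.

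**Proof.** For random operator valued functions write $\mathcal N(A)=(E\int_{-\pi}^\pi\|A_\theta\|_{\mathcal S}^2d\theta)^{1/2}$. Let $B_\theta=\sum_kb_ke^{-\mathrm ik\theta}$. By Parseval's identity we must show that $\mathcal N(\widehat B-B)\to0$.

*Bias.* For $h\geq1$ let $d_h=\nu_2(X_0-E[X_0\mid\zeta_0,\dots,\zeta_{-h+1}])$. This sequence is nonincreasing, and summable by (5.2). Since $\|C_{\pm h}\|_{\mathcal S}\le d_h\nu_2(X_0)$, condition (2.3) holds and $\|C_h\|_{\mathcal S}=O(1/(1+|h|))$. Put

$$w(h)=\Big(1-\frac{|h|}{q+1}\Big)_+\Big(1-\frac{|h|}n\Big)_+,\qquad B^w_\theta=\sum_kw(k)b_ke^{-\mathrm ik\theta}.$$

Then $|w(h)-w(k)|\le\min(1,2|h-k|/q)$. The $h$th Fourier coefficient of $2\pi(E\widehat{\mathcal F}^{YX}-B^w\mathcal F)$ is $\sum_k(w(h)-w(k))b_kC_{h-k}$. By Young's convolution inequality, the $\ell^2$ norm of these coefficients is at most

$$\|b\|_1\Big(\sum_s\min(1,2|s|/q)^2\|C_s\|_{\mathcal S}^2\Big)^{1/2}=O(q^{-1/2}).$$

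The tail of $b$ does not appear here, because we compare with $B^w$ rather than with $B$. The coefficients $(w(h)-w(0))C_h$ of $2\pi(E\widehat{\mathcal F}-\mathcal F)$ obey a bound of the same order.

*Variance.* We use the projection method of Wu (2005). Replacing $\zeta_{t-s}$ by an independent copy changes $X_t$ by at most $\delta_s$ in $L^4$. Here $\delta_s=0$ for $s<0$, $\delta_0=2\nu_4(X_0)$, and $\delta_s=2\nu_4(X_0-X_0^{(s)})$ for $s\ge1$. Let

$$\mathcal P_t=E[\,\cdot\mid\zeta_t,\zeta_{t-1},\dots]-E[\,\cdot\mid\zeta_{t-1},\zeta_{t-2},\dots].$$

By the inequalities of Jensen and Hölder, $\nu_2(\mathcal P_{t-s}(X_{t+h}\otimes X_t))\le\nu_4(X_0)(\delta_{s+h}+\delta_s)$. For fixed $s$ these projections are orthogonal in $t$. Summing over $s$, we obtain, for any $h$ and any set $T$ of at most $n$ integers,

$$\nu_2\Big(\sum_{t\in T}(X_{t+h}\otimes X_t-C_h)\Big)\le2\sqrt n\,\nu_4(X_0)\sum_s\delta_s .$$

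The terms $\varepsilon_{t+h}\otimes X_t$ are orthogonal in $t$, and $b\in\mathcal B$. Minkowski's inequality thus gives $E\|\widehat C_h^{YX}-E\widehat C_h^{YX}\|_{\mathcal S}^2=O(1/n)$, uniformly in $h$. The same is true of the sample autocovariances. Combining these bounds with the bias bounds and $\|B_\theta^w\|_{\mathcal L}\le\|b\|_1$, we get

$$\mathcal N(\widehat{\mathcal F}-\mathcal F)+\mathcal N(\widehat{\mathcal F}^{YX}-B^w\widehat{\mathcal F})=O(\gamma_n). \tag{A.1}$$

*Inversion.* The operator $\Pi=\widehat{\mathcal F}g_n(\widehat{\mathcal F})$ is an orthogonal projection, and

$$\widehat B-B=(\widehat{\mathcal F}^{YX}-B^w\widehat{\mathcal F})\,g_n(\widehat{\mathcal F})+(B^w-B)\Pi-B(I-\Pi).$$

In the norm $\mathcal N$, the first term is $O(\gamma_n/\epsilon_n)$ by (A.1). The second tends to zero by dominated convergence.

For the third term, fix $\eta>0$ and write $B=\eta B(\mathcal F+\eta I)^{-1}+B(\mathcal F+\eta I)^{-1}\mathcal F$. Since $\|\widehat{\mathcal F}(I-\Pi)\|_{\mathcal L}\le\epsilon_n$,

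$$\mathcal N\big(B(I-\Pi)\big)\le\mathcal N\big(\eta B(\mathcal F+\eta I)^{-1}\big)+\eta^{-1}\|b\|_1\,O(\epsilon_n+\gamma_n).$$

Let $n\to\infty$ and then $\eta\to0$. The first term on the right tends to zero by dominated convergence, because $\mathcal F_\theta$ is injective for almost all $\theta$. □

## References

A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Computational Mathematics and Mathematical Physics*, 24(4):181–182, 1984.

D. R. Brillinger. *Time Series: Data Analysis and Theory*. Holt, New York, 1975.

D. J. Brown and M. H. Wegkamp. Weighted minimum mean-square distance from independence estimation. *Econometrica*, 70:2035–2051, 2002.

A. Caponera and V. M. Panaretos. On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287, 2022.

D. L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41:613–627, 1995.

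P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84:313–342, 1999.

H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

S. Hörmann and Ł. Kidziński. A note on estimation in Hilbertian linear models. *Scandinavian Journal of Statistics*, 42:43–62, 2015.

S. Hörmann and P. Kokoszka. Weakly dependent functional data. *The Annals of Statistics*, 38:1845–1884, 2010.

S. Hörmann, Ł. Kidziński, and P. Kokoszka. Estimation in functional lagged regression. *Journal of Time Series Analysis*, 36:541–561, 2015.

I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, 1971.

U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

C. F. Manski. Closest empirical distribution estimation. *Econometrica*, 51:305–319, 1983.

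A. Mas and A. Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823, 2026.

A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *The Annals of Statistics*, 27:262–273, 1999.

T. Pham and V. M. Panaretos. Methodology and convergence rates for functional time series regression. *Statistica Sinica*, 28:2521–2539, 2018.

P. M. Robinson. Distributed lag approximation to linear time-invariant systems. *The Annals of Statistics*, 7:507–515, 1979.

T. Rubín and V. M. Panaretos. Functional lagged regression with sparse noisy observations. *Journal of Time Series Analysis*, 41:858–882, 2020.

C. A. Sims. Distributed lag estimation when the parameter space is explicitly infinite-dimensional. *The Annals of Mathematical Statistics*, 42:1622–1636, 1971.

D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis. Optimal asymptotic identification under bounded disturbances. *IEEE Transactions on Automatic Control*, 38:1176–1190, 1993.

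W. B. Wu. Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154, 2005.

Y. Zhao. Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205, 2026.
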